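# SWITCHINGS, SECOND-ORDER OPTIMALITY CONDITIONS, AND LIE BRACKETS UP TO DIMENSION SEVEN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study short time-optimal trajectories of a smooth system $\dot x=f(x)+ug(x)$, $|u|\le1$, in dimension $n$. Near a point where each of three explicit lists of seven Lie brackets spans the tangent space, the bang-bang ones have at most $20n+5$ switchings. Under two further bracket conditions, all of them are piecewise smooth, with a universally bounded number of pieces. For a generic system with $3\le n\le7$, the conditions hold outside a set of dimension at most $2n-8$. Seven is the last dimension in which the number of switchings is locally bounded at generic points of all generic systems: for each $n\ge8$ we exhibit an open set of jets for which there is no bound.

## §1. Introduction.

In dimension three, a condition on a few Lie brackets at one point suffices to limit the number of switchings of the nearby optimal bang-bang trajectories. The aim of this paper is to find the dimensions in which a condition satisfied at generic points can do this, and to treat in those dimensions the optimal trajectories that are not bang-bang as well.

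Let $f,g$ be smooth vector fields on an open set $\Omega\subseteq\mathbb R^n$, and consider the system

$$\dot x=f(x)+ug(x),\qquad |u|\le1.\tag{1.1}$$

Put $X=f-g$, $Y=f+g$, $Z=[f,g]$, and write $Z_X=[X,Z]$, $Z_{XY}=[X,[Y,Z]]$, and so on. Our basic hypothesis at a point $\bar p$ is:

**(H1)** *The five vectors $g,Z,Z_X,Z_Y,Z_{XY}$ span $\mathbb R^n$ at $\bar p$ when they are supplemented by $(Z_{XX},Z_{YY})$, and also when they are supplemented by $(Z_{XX},Z_{XXX})$, and also by $(Z_{YY},Z_{YYY})$.*

**Theorem 1.1.** *If (H1) holds, there are a neighborhood $U$ of $\bar p$ and a $T>0$ such that every time-optimal bang-bang trajectory in $U$ of duration at most $T$ has at most $20n+5$ switchings.*

(Smooth means $C^\infty$, and $[V,W]=DW\cdot V-DV\cdot W$. Controls are measurable. A trajectory is *time-optimal* if no trajectory in $\Omega$ with the same endpoints has smaller duration. It is *bang-bang* if $|u|=1$ almost everywhere; finiteness of the number of switchings is not assumed. A *switching* is a time near which the trajectory is an integral curve neither of $X$ nor of $Y$.)

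To deal with arbitrary trajectories, we use the following functions of $(x,\lambda)\in T^*\Omega$:

$$\varphi=\langle\lambda,g\rangle,\quad h=\langle\lambda,Z\rangle,\quad a=\langle\lambda,Z_Y\rangle,\quad b=\langle\lambda,Z_X\rangle,$$
$$A=\langle\lambda,Z_{YY}\rangle,\quad B=\langle\lambda,Z_{XY}\rangle,\quad C=\langle\lambda,Z_{XX}\rangle,\quad \Delta=AC-B^2 .$$

The letters $X,Y$ also denote the Hamiltonian lifts of these fields, so that $X\langle\lambda,L\rangle=\langle\lambda,[X,L]\rangle$. Where $A\neq0$, let $V=X-(B/A)Y$.

**(H2)** *Each of the families $\{\mathrm{ad}_X^kg\}_{0\le k\le6}$ and $\{\mathrm{ad}_Y^kg\}_{0\le k\le6}$ spans $\mathbb R^n$ at $\bar p$.*

**(H3)** *The functions $\varphi,h,a,b,\Delta,V\Delta,V^2\Delta$ have no common zero over $\bar p$ with $A\ne0$.*

**Theorem 1.2.** *There is an absolute constant $N$ with the following property. If (H1)–(H3) hold, there are a neighborhood $U$ of $\bar p$ and a $T>0$ such that the domain of every time-optimal trajectory in $U$ of duration at most $T$ splits into at most $N$ intervals, in the interior of each of which the control agrees almost everywhere with a smooth function.*

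**Theorem 1.3.** *Let $3\le n\le7$. For all $(f,g)$ in an open dense set of the Whitney $C^\infty$ topology, (H1)–(H3) hold outside a closed stratified subset of $\Omega$ of dimension at most $2n-8$ (empty if $n=3$).*

**Theorem 1.4.** *Let $n\ge8$. There is a nonempty open set of $4$-jets, dense if $n\ge14$, such that, whenever the jet of $(f,g)$ at $\bar p$ belongs to it, the numbers of switchings of the time-optimal bang-bang trajectories in $U$ of duration at most $T$ have no finite bound, for any neighborhood $U$ of $\bar p$ and any $T>0$.*

Our starting point is Theorem 1.1 of Sussmann [12], which is also due to Schättler [9] and to Agrachev and Gamkrelidze [2]. It gives at most two switchings when $n=3$ and both $(g,Z,Z_X)$ and $(g,Z,Z_Y)$ are bases. Either triple alone implies (H1), and the two together imply (H1)–(H3). Agrachev and Sigalotti [4] bounded the number of arcs for generic three-dimensional systems outside a one-dimensional set. Sigalotti [10], [11] treated further degeneracies in dimension three, and generic points in dimension four. We know of no earlier bound at generic points in dimensions five, six or seven. In dimension four, Theorems 1.2 and 1.3 leave out only a discrete set. In dimension three they leave out nothing, which covers the case asked about in [1, Problem I.A]. Our constants are not sharp, and the small constants of the papers just cited remain better where they apply.

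In arbitrary dimension, Boarotto and Sigalotti [5] proved that the optimal controls of a generic system are smooth outside a countable set. Kupka [8] and Zelikin and Borisov [13] showed that Fuller's chattering [6] is a stable property of *extremals* in high dimension, and the codimension seven already occurs in [13]. Theorem 1.4 is motivated by their work, but it concerns trajectories that are optimal.

We replace the envelopes of [12] by a second variation, computed in §2. Varying the time spent along each vector field and estimating the index is the method of [2] and [4], and our integrations by parts are versions of Goh's transformation [7]. As with the quasi-extremals of [12], the sign of the Hamiltonian plays no role. What we add is an inequality that holds separately on each bang arc, with boundedly many exceptions, and an analysis of it which is uniform in the ratios of the lengths of the arcs.

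## §2. A second-order condition for single arcs.

Fix a ball $U$ about $\bar p$ with closure in $\Omega$. Let $\gamma:[0,\tau]\to U$, $\tau\le1$, be a trajectory with control $u$. Put $u_X=(1-u)/2$ and $u_Y=(1+u)/2$. A *lift* of $\gamma$ is an integral curve $(\gamma,\lambda)$ of $u_XX+u_YY$ in $T^*\Omega$; that is, $\lambda$ solves the adjoint equation. The Jacobi identity gives $Z_{XY}=Z_{YX}$, so along a lift

$$\dot\varphi=h,\qquad \dot h=u_Xb+u_Ya,\qquad \dot a=u_XB+u_YA,\qquad \dot b=u_XC+u_YB.\tag{2.1}$$

An *$X$-variation* is a Lipschitz function $\xi$ on $[0,\tau]$ that vanishes at both ends and satisfies $|\dot\xi|\le\text{const}\cdot u_X$ and $\int\xi u_Y=0$. We associate with it the function $W(t)=\int_0^t\xi u_Y$, and the solution $x_\varepsilon$ of

$$\dot x=(u_X+\varepsilon\dot\xi)X+u_YY,\qquad x(0)=\gamma(0).$$

For small $|\varepsilon|$ the two coefficients are nonnegative, and their sum is positive and has integral $\tau$. Thus $x_\varepsilon$ is a reparametrized trajectory of (1.1) of duration $\tau$. We define *$Y$-variations* by exchanging $X$ and $Y$, which replaces $b$ by $-a$.

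**Lemma 2.1.** *Let $S$ be a smooth function, and use the lift with $\lambda(\tau)=dS(\gamma(\tau))$. The coefficient of $\varepsilon^2$ in $S(x_\varepsilon(\tau))$ differs from $\int b\,\xi^2u_Y$ by at most $M\int W^2$. Here $M$ depends only on $f,g,U$ and on bounds for the first two derivatives of $S$ at $\gamma(\tau)$.*

PROOF. Write $x_\varepsilon(t)=e^{\varepsilon\xi(t)X}(y(t))$. Then $y$ has the same endpoints as $x_\varepsilon$. Since $[X,Y]=2Z$,

$$\dot y=u_XX+u_Y\big(Y+2\varepsilon\xi Z+\varepsilon^2\xi^2Z_X\big)+O(\varepsilon^3).$$

Let $\Phi_t$ be the flow of the control $u$, and let $Z^t,Z_X^t$ be the pullbacks of $Z,Z_X$ by $\Phi_t$. At $\gamma(0)$, the fields $Z^t$ and $\dot Z^t$ and their first derivatives are uniformly bounded. Write $\Phi_t^{-1}(y(t))=\gamma(0)+\varepsilon q_1(t)+\varepsilon^2q_2(t)+O(\varepsilon^3)$. Evaluate all fields at $\gamma(0)$, and set $r(t)=\int_0^tW\dot Z^s\,ds$. Then

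$$q_1=2(WZ^t-r),\qquad q_2(\tau)=\int\xi^2u_YZ^t_X+2\int\dot W\,DZ^t\,q_1 .$$

Since $W(0)=W(\tau)=0$, the last term equals

$$-2\int W^2\,\frac d{dt}(DZ^t\,Z^t)+4\int W\,\frac d{dt}(DZ^t\,r),$$

which is $O(\int W^2)$ by the Cauchy–Schwarz inequality. So is $|q_1(\tau)|^2=4|r(\tau)|^2$. Now expand $S\circ\Phi_\tau$ to second order. Its differential at $\gamma(0)$ is $\lambda(0)$, and $\langle\lambda(0),Z_X^t\rangle=b(t)$. $\square$

A *$Y$-arc* (resp. *$X$-arc*) is a maximal closed interval of positive length on which $u=1$ (resp. $u=-1$) almost everywhere. It is *interior* if it lies in $(0,\tau)$. Given a lift, put

$$e(I)=\frac1{|I|^2}\int_Ib\quad\text{for a $Y$-arc},\qquad e(I)=-\frac1{|I|^2}\int_Ia\quad\text{for an $X$-arc}.$$

Given also a time $t_0$, put $\rho(I)=\max_{t\in I}|t-t_0|$.

**Theorem 2.2.** *There is an $M=M(f,g,U)$ such that every time-optimal $\gamma$ as above has a lift with $|\lambda(0)|=1$ and the following properties.*

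*(i) $u\varphi=|\varphi|$ almost everywhere.*

*(ii) For every $t_0$, the inequality $e(I)\le M\rho(I)$ holds for all interior arcs, with at most $4n-2$ exceptions.*

PROOF. We use the second-order open mapping theorem [3, Theorem 20.3]. Let $E$ be a smooth map from a neighborhood of $0\in\mathbb R^m$ to $\mathbb R^n$, with $dE(0)$ of corank $r$. The theorem says that $E(0)$ is interior to the image if, for every $\lambda\neq0$ with $\lambda\,dE(0)=0$, the form $\lambda\,d^2E(0)$ is negative definite on some $r$-dimensional subspace of $\ker dE(0)$. Every $n$-dimensional subspace meets this kernel in dimension at least $r$. Hence, if $E(0)$ is not interior to the image, there is a $\lambda\ne0$ such that $\lambda\,d^2E(0)$ is not positive definite on any $n$-dimensional subspace.

Consider the following requirements on a lift.

(a) For a given control $v$ that equals $u$ near $\tau$, we have $\int\varphi(v-u)\le0$.

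(b) A given $n$-dimensional space of $X$-variations that vanish near $\tau$ contains a $\xi\ne0$ with $\int b\xi^2u_Y\le M\int W^2$.

(c) The analogous statement holds for a given space of $Y$-variations.

Each requirement is a closed condition on the unit covector $\lambda(0)$. To satisfy all of them, it therefore suffices to satisfy finitely many, involving controls $v^j$ and finitely many spaces of variations.

Choose $\tau'<\tau$ beyond which these variations and the $v^j-u$ vanish. Let $\xi$ and $\eta$ range over the spans of the given $X$- and $Y$-variations, and let $\zeta_j\in\mathbb R^n$. Let $E(\xi,\eta,\zeta)$ be the point reached from $\gamma(0)$ at time $\tau'$ when the coefficients of $(X,Y)$ are

$$\Big(1-\sum|\zeta_j|^2\Big)(u_X+\dot\xi,\;u_Y+\dot\eta)+\sum|\zeta_j|^2\,(v^j_X,v^j_Y).$$

Near $0$, the map $E$ is smooth and its values are reachable by (1.1) in time $\tau'$. The point $E(0)=\gamma(\tau')$ is not interior to the image, since otherwise some $\gamma(\tau'+\delta)$, $\delta>0$, would be reachable in time $\tau'$. Take as $\lambda(\tau')$ a positive multiple of the covector found above, normalized so that $|\lambda(0)|=1$. On the $\zeta_j$-space, the quadratic part of $\lambda(\tau')E$ is $|\zeta_j|^2\int\varphi(v^j-u)$, so (a) holds. Lemma 2.1 on $[0,\tau']$, with $S$ linear, gives (b) and (c) with a uniform $M$.

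Now fix a lift satisfying all the requirements. Then (a) gives (i). Suppose that $I_1<\dots<I_{2n}$ are interior $Y$-arcs with $e(I_j)>M\rho(I_j)$. By maximality, $u_X$ has positive integral on the intervals of length $\delta$ adjacent to $I_j$. So there is a Lipschitz $\chi_j$ with values in $[0,1]$, equal to $1$ on $I_j$, supported within distance $\delta$ of $I_j$, and such that $|\dot\chi_j|\le\text{const}\cdot u_X$. The functions

$$\xi_j=\frac{\chi_{2j-1}}{\int\chi_{2j-1}u_Y}-\frac{\chi_{2j}}{\int\chi_{2j}u_Y},\qquad 1\le j\le n,$$

are $X$-variations. For small $\delta$ they have disjoint supports, and so do the corresponding $W_j$. Also $0\le W_j\le1$. As $\delta\to0$,

$$\int b\,\xi_j^2u_Y\to e(I_{2j-1})+e(I_{2j}),\qquad \limsup\int W_j^2\le\rho(I_{2j-1})+\rho(I_{2j}).$$

Thus the span of the $\xi_j$ violates (b) for small $\delta$. So at most $2n-1$ interior $Y$-arcs are exceptional. The same holds for $X$-arcs, by (c). $\square$

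## §3. Proof of Theorem 1.1.

In this section and the next, we use only properties (i) and (ii) of the lift. By compactness of the unit sphere, it suffices to fix $\bar\lambda\ne0$ and consider lifts of duration at most $T$ that lie in a small neighborhood $\mathcal O$ of $(\bar p,\bar\lambda)$. A bar denotes the value at $(\bar p,\bar\lambda)$. The positive constants $c,K$, which may change from line to line, and the constants in $O(\cdot)$ do not depend on the lift. We write $o(1)$ for quantities that tend to zero uniformly as $\mathcal O$ shrinks and $T\to0$. We put $D=XC$.

Two symmetries preserve (i), (ii), (H1) and (H2). The *exchange* $(g,u)\to(-g,-u)$ swaps $X$ and $Y$, and replaces $(\varphi,h,a,b,A,B,C)$ by $-(\varphi,h,b,a,C,B,A)$. The *reversal* $(f,g,\lambda,t)\to(-f,-g,-\lambda,\tau-t)$ preserves $u,\varphi,a,b$ and changes the signs of $h,A,B,C$.

Call a sequence of arcs *alternating* if they occur in increasing order and their types alternate. They need not be adjacent.

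**Proposition 3.1.** *Under (H1), if $\mathcal O$ and $T$ are small enough, an alternating sequence has at most $20n+6$ arcs, whether or not $\gamma$ is bang-bang.*

We first collect some inequalities. On an interior $Y$-arc $[\alpha,\omega]$ of length $y$, the function $\varphi$ is nonnegative and vanishes at both ends, so $h(\alpha)\ge0\ge h(\omega)$. Taylor's formula, with $A$ evaluated at $\alpha+sy$, gives

$$a(\omega)=\frac{2h(\omega)}y+y\int_0^1s^2A\,ds,\qquad -a(\alpha)=\frac{2h(\alpha)}y+y\int_0^1(1-s)^2A\,ds .$$

Also $a(\omega)-a(\alpha)=y\int_0^1A\,ds$. A hat will denote a weighted mean over the arc. The weight may vary from one occurrence to another, but it belongs to a fixed finite list of polynomials in $s$ that are positive on $(0,1)$. We obtain

$$a(\omega)\le\tfrac13\hat Ay,\quad -a(\alpha)\ge\tfrac23\hat Ay,\quad -a(\alpha)=\tfrac{2h(\alpha)}y+\tfrac13\hat Ay,\quad h(\alpha)+h(\omega)=\tfrac16\hat Ay^2.\tag{3.1}$$

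On an interior $X$-arc $[\alpha,\omega]$ of length $x$ we have $h(\alpha)\le0\le h(\omega)$, and in the same way

$$-b(\alpha)\le\tfrac13\hat Cx,\quad b(\omega)\ge\tfrac23\hat Cx,\quad b(\omega)=\tfrac{2h(\omega)}x+\tfrac13\hat Cx,\quad h(\alpha)+h(\omega)=\tfrac16\hat Cx^2.\tag{3.2}$$

The *arcs of* a closed interval $J$ are the interior arcs contained in $J$. Call $J$ *tame* if they all satisfy $e(I)\le M\rho(I)$. We have $\dot b=B$ on $Y$-arcs and $\dot a=B$ on $X$-arcs. Hence the $Y$-arcs and the $X$-arcs of a tame interval satisfy, respectively,

$$b(\alpha)\le(M\rho-\tfrac12\hat B)y,\qquad b(\omega)\le(M\rho+\tfrac12\hat B)y,\tag{3.3}$$
$$-a(\alpha)\le(M\rho+\tfrac12\hat B)x,\qquad -a(\omega)\le(M\rho-\tfrac12\hat B)x.\tag{3.4}$$

A *junction* of $J$ is a time at which an $X$-arc $I$ of $J$ ends and a $Y$-arc $I'$ of $J$ begins. At a junction of a tame interval,

$$\tfrac23\hat Ay\le-a\le\big(M\rho(I)-\tfrac12\hat B\big)x,\qquad \tfrac23\hat Cx\le b\le\big(M\rho(I')-\tfrac12\hat B\big)y.\tag{3.5}$$

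If $h\ne0$ at the start of an arc of $J$, then $\varphi$ changes sign there, so an arc of the other type immediately precedes it. That arc is also an arc of $J$, unless the given one is the first arc of $J$. In particular, by (3.1):

(∗) *If $A>0$, every $Y$-arc of $J$ that is not the first arc of $J$ begins at a junction.*

**Lemma 3.2.** *Let $J$ be tame, let $\beta,\mu>0$, and suppose that on $J$*

$$|B+\beta|\le0.01\beta,\quad M|t-t_0|\le0.01\beta,\quad A\le0.9\beta/\mu,\quad C\le0.9\beta\mu .$$

*Then no $Y$-arc of $J$ precedes an $X$-arc of $J$.*

PROOF. The function $G=b+\mu a$ has derivative $u_X(C+\mu B)+u_Y(B+\mu A)<0$. At the end of a $Y$-arc, (3.1) and (3.3) give $G\le(0.01-0.495+0.3)\beta y<0$. At the start of an $X$-arc, (3.2) and (3.4) give $-G\le(0.3+0.01-0.495)\mu\beta x<0$. $\square$

PROOF OF PROPOSITION 3.1. We take $t_0=0$, except in Case 3 below. Cut $[0,\tau]$ at the midpoints of the exceptional arcs of (ii), and at no more than two other points, to be specified. This gives at most $4n+1$ tame intervals, and at most $4n+2$ arcs fail to be arcs of one of them. It suffices to show that an alternating sequence of arcs of one such interval $J$ has at most four members.

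*Case 1: $(\bar\varphi,\bar h,\bar a,\bar b)\ne0$.* If $\bar\varphi\neq0$ or $\bar h\neq0$, there are no interior arcs. Otherwise we may assume, by the exchange, that $\bar b\ne0$. If $\bar b<0$ there is no interior $X$-arc, because $\varphi$ would be strictly concave and nonpositive on it and zero at its ends. If $\bar b>0$, every $Y$-arc has $e(I)\ge\bar b/(2T)>MT$, so $J$ has no $Y$-arc.

*Case 2: $\bar B\ne0$.* By reversal we may assume that $\bar B=-\beta<0$. Unless $\bar A>0$, $\bar C>0$ and $\bar A\bar C\ge0.8\beta^2$, there is a $\mu>0$ with $\bar A<0.9\beta/\mu$ and $\bar C<0.9\beta\mu$, and Lemma 3.2 applies. In the remaining case there is no junction, since the product of the inequalities (3.5) would give $\frac49\bar A\bar C\le\frac14\beta^2+o(1)$. We conclude by (∗).

*Case 3: $\bar\varphi=\bar h=\bar a=\bar b=\bar B=0$.* By (H1) and the two symmetries, we may assume that $\bar A>0$ and $(\bar C,\bar D)\ne0$.

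We introduce a function $\Gamma=C+\kappa a$. If $\bar C\ne0$, take $\kappa=0$ and $t_0=0$. If $\bar C=0$, define $\kappa$ by $\overline{YC}+\kappa\bar A=\bar D$. Then $\dot\Gamma=\bar D+o(1)$, and we let $t_0$ minimize $|\Gamma|$ on $[0,\tau]$. In both cases, with $\beta=-B(t_0)=o(1)$,

$$|\Gamma(t)|\ge c|t-t_0|,\qquad B(t)=-\beta+O(|t-t_0|).\tag{3.6}$$

We use the two extra cuts to arrange that, throughout $J$, one of the inequalities $\bar A|\Gamma|\le0.7\beta^2$, $\bar A\Gamma\ge0.7\beta^2$, $\bar A\Gamma\le-0.7\beta^2$ holds.

Suppose first that $\bar A|\Gamma|\le0.7\beta^2$ on $J$. By (3.6), $|t-t_0|=O(\beta^2)$ on $J$, so $\beta\ne0$ and $B=-\beta(1+o(1))$. An alternating sequence of five arcs contains four of types $X,Y,X,Y$, in that order. Let $J'$ be their convex hull.

By (3.4), $a\ge-o(\beta^2)$ at the start of $J'$. Since $\dot a\ge-|B|$, the same bound holds on all of $J'$. The first two inequalities of (3.1), applied to the last arc, now give $a\le o(\beta^2)$ at the end of $J'$, and hence on all of $J'$. Therefore $\bar A|C|\le(0.7+o(1))\beta^2$ on $J'$. After a reversal if $\beta<0$, Lemma 3.2 applies to $J'$ with the parameters $|\beta|$ and $\mu=0.85|\beta|/\bar A$. This is a contradiction, because the two types of arcs occur in $J'$ in both orders.

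In the other two alternatives, $\Gamma$ does not change sign on $J$, and $\bar A|\Gamma|\ge0.7\beta^2$. Consider a junction, with arcs $I,I'$ of lengths $x,y$, and put $\rho=\rho(I)\ge x/2$. The first half of (3.5) gives $y=o(x)$, and $a=o(x)$ at the junction. As $\dot a=B=o(1)$ on $I$, we have $a=o(x)$ throughout $I$. By (3.6), both factors in parentheses in (3.5) are at most

$$k=\tfrac12\beta+K\rho,$$

and in particular $k>0$. For each of our weights on $I$, (3.6) gives $|\hat\Gamma|\ge c\rho$. Consequently $\hat C=(1+o(1))\hat\Gamma$ and $\rho=o(|\hat\Gamma|^{1/2})$. Since $\beta^2/4\le\bar A|\hat\Gamma|/2.8$, we obtain

$$|\hat C|\ge c\rho,\qquad k^2\le0.4\,\bar A\,|\hat C| .\tag{3.7}$$

If $\Gamma\ge0$ on $J$, the product of the inequalities (3.5) gives $\frac49\hat A\hat C\le k^2$, which contradicts (3.7). So there is no junction, and we conclude by (∗).

If $\Gamma\le0$ on $J$, then at the junction $2h/y+\frac13\hat Ay\le kx$, by (3.1). Maximizing over $y$ gives $2h\le\frac34k^2x^2/\hat A$. By (3.2) and (3.7), at the junction

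$$b\le\Big(\frac{3k^2}{4\hat A}-\frac{|\hat C|}3\Big)x\le-c\rho x .$$

Since $k>0$, we have $\dot b=B\le K\rho$ on $I'$. As $y=o(x)$, it follows that *$b<0$ at the end of $I'$*. On the other hand, (3.2) and $\hat C<0$ show that *$b>0$ and $h<0$ at the start of $I$*.

An alternating sequence of five arcs contains a $Y$-arc preceded by at least three arcs of $J$. Go backwards from that arc, using (∗), then $h<0$, then (∗) again. We find four adjacent arcs of $J$ of types $X,Y,X,Y$. At the time between the second and the third, $b$ is both negative and positive. This contradiction proves the proposition. $\square$

Group the arcs into maximal runs of the same type, and cut between successive runs. By Proposition 3.1, *$[0,\tau]$ splits into at most $20n+6$ intervals, the interior of each of which meets no $X$-arc or meets no $Y$-arc.* By (i), $\varphi\ge0$ on the intervals of the first kind, and $\varphi\le0$ on the others.

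Now let $u$ be bang-bang. By the exchange, it remains to show that, on an interval $J$ of the first kind, the set $\Theta=\{t\in J:u(t)=-1\}$ is null. A Lipschitz function has zero derivative almost everywhere on its zero set. So $\varphi,h,b,C,D$ vanish almost everywhere on $\Theta$. If $\Theta$ is not null and $\mathcal O$ is small, these five functions must vanish at $(\bar p,\bar\lambda)$. By (H1), either $\bar a\ne0$ or $\bar B\ne0$.

Let $F=h$ in the first case and $F=b$ in the second. Almost everywhere on $\Theta$ we have $F=\dot F=0$, while $\dot F$ has a fixed strict sign almost everywhere on $J\setminus\Theta$. Hence $u=-1$ almost everywhere between two zeros of $F$, and the interior of $J$ meets an $X$-arc. This contradiction completes the proof of Theorem 1.1. $\square$

## §4. Proof of Theorem 1.2.

We subdivide the intervals found in §3. By the exchange, it suffices to consider those on which $\varphi\ge0$.

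**Lemma 4.1.** *Assume (H1) and (H2), with $\mathcal O$ and $T$ small. If $\varphi\ge0$ on $J$, then fewer than $128$ components of $\{\varphi>0\}$ have their closure in the interior of $J$.*

PROOF. At both ends of such a component $\varphi=h=0$. By Rolle's theorem, the component contains two zeros of $a$, with a zero $t_i$ of $A$ between them. So we may assume that $\bar\varphi=\bar h=\bar a=\bar A=0$. Almost everywhere on $J$, either $u_X=0$ or $\varphi=\dot h=0$. Hence

$$u_X|b|\le|a|.\tag{4.1}$$

Suppose first that $\bar b=\bar B=0$. Then $\bar C\neq0$ and $\overline{YA}\neq0$, by (H1). Suppose there are two components, and work on $[t_i,t_j]$, whose length we call $\ell$. Integrating $\dot A=YA+O(u_X)$ gives $\int u_X\ge c\ell$. By (2.1),

$$a=o(\ell),\qquad b(t)=b(t_i)+\bar C\int_{t_i}^tu_X+o(\ell).$$

Therefore $\int u_X|b|\ge\frac14|\bar C|(\int u_X)^2-o(\ell^2)$, whereas $\int|a|=o(\ell^2)$. This contradicts (4.1).

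Suppose now that $\bar b\ne0$ or $\bar B\ne0$. We claim that, for $t_i<t_j$,

$$\int_{t_i}^{t_j}u_X\le K\int_{t_i}^{t_j}|A|.\tag{4.2}$$

We can shrink the interval, without changing the left side, so that its ends are zeros of $a$. If $\bar B\ne0$, the claim follows from $\int(u_XB+u_YA)=0$. If $\bar b\ne0$, then (4.1) and (2.1) give $\int u_X\le K\int|a|\le KT(\int|A|+\int u_X)$, and the claim follows for small $T$.

By (H2), $\overline{Y^kA}\ne0$ for some $k\in\{1,2,3\}$. Fix $i$, and let $r_1,\dots,r_k$ be the complex roots of

$$Q(s)=\sum_{l=0}^k(Y^lA)(t_i)\,\frac{s^l}{l!}.$$

For $j\neq i$, put $d=t_j-t_i$ and $\Pi=\prod_l(|d|+|r_l|)$. We have $\frac d{dt}Y^lA=Y^{l+1}A+O(u_X)$. Repeated integration and (4.2) give, on the interval between $t_i$ and $t_j$,

$$|A(t)-Q(t-t_i)|\le K|d|\big(|d|^k+\max|A|\big).$$

On that interval $|Q(t-t_i)|\le K\Pi$, and $|d|^k\le\Pi$. Hence $\max|A|\le K\Pi$. Taking $t=t_j$, we get $\prod_l|d-r_l|\le K|d|\Pi$. For small $T$, some root therefore satisfies $|d-r_l|\le\frac1{10}(|d|+|r_l|)$, and so $\frac9{11}|d|\le|r_l|\le\frac{11}9|d|$. There are at most three roots. Thus, for fixed $i$, there cannot be four positive distances $|t_j-t_i|$, each at least twice the next.

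Suppose that $\Sigma_0$ is a set of $128$ of the points $t_j$. By repeated bisection we find sets $\Sigma_0\supset\dots\supset\Sigma_6$ with $\#\Sigma_l\ge2^{7-l}$ and $\operatorname{diam}\Sigma_{l+1}\le\frac12\operatorname{diam}\Sigma_l$. Take $t_i\in\Sigma_6$. Its greatest distance to a point of $\Sigma_l$ lies between $\frac12\operatorname{diam}\Sigma_l$ and $\operatorname{diam}\Sigma_l$. For $l=0,2,4,6$ we obtain four distances of the kind just excluded. $\square$

So $J$ splits into at most $259$ intervals, in the interior of each of which either $u=1$ or $\varphi\equiv0$. We must still examine the latter, which are the singular arcs.

**Lemma 4.2.** *Assume (H1) and (H3), with $\mathcal O$ and $T$ small. If $\varphi\equiv0$ on an interval $J$, then $a$ and $b$ have at most four common zeros in $J$.*

PROOF. On $J$ we have $h=0$ and $u_Xb+u_Ya=0$. Suppose there are five common zeros. We may assume that $\bar\varphi=\bar h=\bar a=\bar b=0$. By averaging the last two equations of (2.1) between two of the zeros, we may also assume that $\bar\Delta=0$.

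If $\bar A\ne0$, then (H3) gives $(\overline{V\Delta},\overline{V^2\Delta})\ne0$. If $\bar A=0$, then $\bar B=0$. After an exchange, (H1) then gives $\bar A\ne0$, $\bar B=\bar C=0$ and $\bar D\ne0$, so that $\overline{V\Delta}=\bar A\bar D\ne0$. In either case we may assume

$$\bar A\ne0,\qquad\bar\Delta=0,\qquad(\overline{V\Delta},\overline{V^2\Delta})\ne0.\tag{4.3}$$

Since $Ya=A\neq0$, there is a smooth local projection $\pi$ onto the hypersurface $\{a=0\}$ along the orbits of $Y$. Put $R_j=(V^jh)\circ\pi$. Then $YR_j=0$. Since $Va=0$, we also have $XR_j=R_{j+1}+O(a)$. On the hypersurface, $R_1=b$ and $R_2=\Delta/A$. Thus (4.3) implies $(\bar R_3,\bar R_4)\ne0$.

Expansion along the orbits of $Y$ gives

$$h=R_0+\theta a^2,\qquad b=R_1+\frac BA\,a+O(a^2),$$

where $\theta=1/(2A)+O(a)$ is smooth. Applying $X$ to the first identity, we get $XR_0=R_1+O(a^2)$. Put $r=a|\theta|^{1/2}$, and write $XR_1=R_2+\psi r+O(r^2)$, with $\psi$ smooth and $Y\psi=0$. Along $J$ we have $R_0=\pm r^2$, with a fixed sign.

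The function $\sigma=\int u_X\,dt$ is strictly increasing on $J$, because $u_X=0$ on a subinterval would force $a=0$, and then $A=0$, there. Use $\sigma$ as the parameter. The $R_j$ and $\psi$ are $C^1$ functions of $\sigma$, with derivatives $XR_j$ and $X\psi$. So

$$R_0'=R_1+O(r^2),\quad R_1'=R_2+\psi r+O(r^2),\quad R_2'=R_3+O(r),\quad R_3'=R_4+O(r).\tag{4.4}$$

Since $r$ is Lipschitz in $t$, we have $\frac d{dt}(rR_0)=\frac32r\dot R_0$, and so $(rR_0)'=\frac32rR_0'$. It follows that

$$\mathcal E=\tfrac12R_1^2-R_0R_2-\tfrac23\psi\,rR_0$$

satisfies

$$\mathcal E'=-R_0\big(R_3+O(|r|+|R_1|+|R_2|)\big).\tag{4.5}$$

At a common zero of $a$ and $b$ we have $r=R_1=\mathcal E=0$.

If $\bar R_3\neq0$, take three of these zeros, $\sigma_0<\sigma_1<\sigma_2$. If $\bar R_3=0$, then $R_3'=\bar R_4+o(1)$. In that case take three zeros lying weakly on one side of the minimum point of $|R_3|$, and number them $\sigma_0,\sigma_1,\sigma_2$ going away from it. Let $\sigma$ lie between $\sigma_1$ and $\sigma_2$, and put $s=|\sigma-\sigma_0|$ and $m=|R_3(\sigma)|$. In both cases $m\ge cs$, and $|R_3|\le2m$ between $\sigma_0$ and $\sigma$.

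Let $m_0,m_1,m_2$ be the maxima of $|r|,|R_1|,|R_2|$ between $\sigma_0$ and $\sigma$. The derivative $R_1'$ vanishes somewhere between $\sigma_0$ and $\sigma_1$, and at that point $R_2=O(r)$. Hence (4.4) gives

$$m_2\le K(m_0+sm),\qquad m_1\le Ks(m_2+m_0),\qquad m_0^2\le Ks(m_1+m_0^2).$$

It follows that $m_0^2\le Ks^2(m_0+sm)\le Ksm(m_0+sm)$. So $m_0\le Ksm$, and $m_0+m_1+m_2=o(m)$.

By (4.5), $\mathcal E'=-(1+o(1))R_0R_3$ between $\sigma_1$ and $\sigma_2$, and this does not change sign. Since $\mathcal E$ vanishes at both ends, $r\equiv0$ there. Then (4.4) gives $R_1=R_2=R_3=0$, which contradicts $m\ge cs$. $\square$

On a singular arc, the relation $u_Xb+u_Ya=0$ excludes $a=b\ne0$. So, away from the common zeros of $a$ and $b$, we have $u=(a+b)/(b-a)$ almost everywhere. The lift then solves a smooth autonomous differential equation, and $u$ is smooth. Since (H1) forces $n\le7$, Theorem 1.2 follows with $N=146\cdot259\cdot5$. $\square$

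## §5. Proof of Theorem 1.3.

One of (H1)–(H3) fails exactly when some $[\lambda]\in\mathbb{RP}^{n-1}$ solves one of six systems of seven equations in $\lambda$ and the $6$-jet of $(X,Y)$, with $A\ne0$ in the case of (H3). So the bad jets form a semialgebraic set. We show that its codimension is at least $\min(4,8-n)$. We count conditions for fixed $\lambda\neq0$; eliminating $[\lambda]$ then lowers the codimension by at most $n-1$. Choose a vector $e$ with $\langle\lambda,e\rangle\ne0$.

Suppose that $X\wedge Y\ne0$ at the point. Take affine coordinates centered there in which $X(0)=\partial_1$ and $Y(0)=\partial_2$. Add $\varepsilon x_1^{i+1}x_2^je$ to $Y$. This does not alter $Z_w(0)$ for words $w$ of length less than $i+j$. Among the words of length $i+j$, it alters only those with $i$ letters $X$ and $j$ letters $Y$, and it does so by a nonzero multiple of $\varepsilon e$.

Moreover, for $l=0,1,2$, the function $V^l\Delta$ equals $A\,X^lC$ plus terms that involve only words shorter than $l+2$, or words of length $l+2$ containing $Y$. Thus, in each system, the six equations other than $\varphi=0$ have a nonsingular triangular Jacobian with respect to six of these perturbations. The equation $\varphi=0$ is one more condition, on the $0$-jet. The codimension is therefore at least $7-(n-1)=8-n$.

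The jets with $X\wedge Y=0$ have codimension $n-1$. Within this locus we may discard the jets with $X=Y=0$, which have codimension $2n\ge4$.

Consider the part of (H2) that involves $Y$; the other part is symmetric. If $Y\ne0$, say $Y(0)=\partial_1$, then adding $\varepsilon x_1^ke$ to $X$ shows that the equations $\langle\lambda,\mathrm{ad}_Y^kg\rangle=0$, $1\le k\le6$, are independent. This gives codimension at least $6$. If $Y=0$, failure requires $\det(g,DY\,g,\dots,(DY)^{n-1}g)=0$, which gives codimension at least $n+1\ge4$.

Finally, failure of (H1) or (H3) implies $\varphi=h=a=b=0$. These equations are symmetric under the exchange, so let $X\ne0$ and $Y=\kappa X$ at the point. With $L=DY-\kappa DX$,

$$2\varphi=(\kappa-1)\langle\lambda,X\rangle,\qquad2h=\langle\lambda,LX\rangle,\qquad2(a-\kappa b)=-\langle\lambda,L^2X\rangle .$$

The vanishing of the first expression restricts the $0$-jet. That of the second defines a hyperplane of matrices $L$. The third does not vanish identically on this hyperplane, since for $n\ge3$ we can choose $LX\in\ker\lambda$ independent of $X$, and then choose $L^2X$ freely. The equation $b=0$ restricts the second derivatives. These four conditions give codimension at least $(n-1)+4-(n-1)=4$.

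The closure of the bad set is semialgebraic, has the same dimension, and admits a Whitney stratification. By Thom's transversality theorem, the pairs whose $6$-jet extension is transverse to it form an open dense set. For these pairs, its preimage is a closed stratified set of codimension at least $\min(4,8-n)$, as required. $\square$

## §6. Proof of Theorem 1.4.

We compare (1.1) with a homogeneous perturbation of Fuller's problem. Give $t,v,z$ the weights $1,1,2$. Let $\mathcal P$ be the span of the six monomials

$$z^2,\quad zv^2,\quad t^3v,\quad t^2v^2,\quad tv^3,\quad v^4,$$

all of weight four. For a control $u$, let $\dot v=u$, $\dot z=v$, and $v(0)=z(0)=0$.

**Lemma 6.1.** *If $P\in\mathcal P$ is close enough to $z^2$, then no control that minimizes $\int_0^1P(t,v,z)\,dt$ with free endpoint is bang-bang with finitely many switchings.*

PROOF. We use Fuller's theorem ([6], [13]): from any state $(v_1,z_1)$, the integral $\int_0^\infty z^2$ has a minimizer, which comes to rest at the origin within time $K(|v_1|+|z_1|^{1/2})$. Reversing time, we find an $\eta\in(0,1)$ with the following property. If $|v_1|,|z_1|\le\eta$, the problem of minimizing $\int_0^1z^2$ from the origin to $(v_1,z_1)$ has a solution $z_*$ that vanishes on $[0,\frac12]$.

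Let $\nu$ be the maximum of $|P-z^2|$ on $[-1,1]^3$. Suppose that $z$ minimizes $\int_0^1P$ with the same endpoints. Since $z_*$ minimizes the $L^2$ norm on a convex set containing $z$,

$$\int(z-z_*)^2\le\int z^2-\int z_*^2\le2\nu .$$

As $|\ddot z|\le1$, for small $\nu$ this forces $|v(\frac12)|\le\eta/2$ and $|z(\frac12)|\le\eta/4$. By homogeneity, the same argument applies to $4z(t/2)$, and it can be iterated.

A minimizer with free endpoint has $\int z^2\le2\nu$, by comparison with $u=0$. So $|v(1)|,|z(1)|\le\eta$ for small $\nu$. Hence $|v(2^{-k})|\le\eta2^{-k}$ for all $k$, which excludes an initial bang arc. $\square$

Let $\mathcal P_0$ be the set of those $P$, in an open neighborhood of $z^2$ where Lemma 6.1 holds, for which $P_{vv}(1,v,z)<0$ whenever $|v|,|z|\le1$. This set is open, and it contains $z^2-\delta t^2v^2$ for small $\delta>0$. To each $P\in\mathcal P$ we attach the model system

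$$f_P=\partial_t+v\partial_z+(1-P)\partial_s,\qquad g_P=\partial_v$$

on $\mathbb R^4$. For a Lie polynomial $L$ in two letters, let $\ell_P(L)$ be the $s$-component of $L(f_P,g_P)$ at the origin. With $\mathcal D=\partial_t+v\partial_z$, we have in the model

$$Z=-\partial_z+P_v\partial_s,\qquad[g_P,Z]=P_{vv}\partial_s,\qquad[f_P,Z]=(\mathcal DP_v-P_z)\partial_s .$$

Longer brackets are obtained by applying $\mathcal D$ and $\partial_v$ to the last two coefficients. Thus $\ell_P$ does not depend on $P$ in degrees at most four.

If $\ell_P$ vanishes in degree five, then all second derivatives along $\mathcal D,\partial_v$ of the two polynomials $P_{vv}$ and $\mathcal DP_v-P_z$ vanish. These polynomials have weight two, so they are zero. The first equation leaves $P=c_0z^2+c_1t^3v$, and the second gives $c_0=c_1=0$. The free Lie algebra on two letters has dimensions $2,1,2,3,6$ in degrees $1,\dots,5$. So $P\mapsto\ell_P$ is an isomorphism from $\mathcal P$ onto the dual of the part of degree five.

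Let $L_1,\dots,L_8$ be a homogeneous basis in degrees at most four, and $L_9,\dots,L_{14}$ a basis in degree five. Consider the following condition on the $4$-jet of $(f,g)$ at $\bar p$:

**(F)** *$L_1,\dots,L_8$ are independent at $\bar p$, and there are $\bar\lambda$ and $P\in\mathcal P_0$ such that $\langle\bar\lambda,L_i(\bar p)\rangle=\ell_P(L_i)$ for $1\le i\le14$.*

Condition (F) is open. Indeed, after a small perturbation we can restore the first eight equations by a small change of $\bar\lambda$, and the other six by a small change of $P$. For $P\in\mathcal P_0$, it holds at the origin, with $\bar\lambda=ds$, for the system

$$\dot v=u,\quad\dot z=v,\quad\dot x_3=z,\quad\dot x_4=x_3,\quad\dot x_5=v^2,\quad\dot x_6=x_5,\quad\dot x_7=v^3,\quad\dot s=1-P(s,v,z).$$

Here the brackets of degree at most four give all eight coordinate directions, and $s(t)$ agrees with that of the model up to $O(t^9)$ for every control. For $n>8$ we add equations $\dot x_j=0$. Condition (F) also holds whenever $L_1,\dots,L_{14}$ are independent. For $n\ge14$ this is a nonempty Zariski open condition, as the free nilpotent group of step five shows, and so it is dense.

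Assume (F). We first construct a smooth function $S$ near $\bar p$ such that

$$(wS)(\bar p)=(w_Ps)(0)\tag{6.1}$$

for every product $w$ of at most five of the operators $f,g$, where $w_P$ is the same product of $f_P,g_P$. Let $\Psi(\theta)$ be the point obtained from $\bar p$ by following $L_1,\dots,L_8$, in that order, for times $\theta_1,\dots,\theta_8$. Define $\Psi_P$ in the same way in the model. Since $\Psi$ is an immersion at $0$, we can choose $S$ with $S\circ\Psi=s\circ\Psi_P$ and $dS(\bar p)=\bar\lambda$; these requirements are compatible by (F). Then (6.1) holds for all the operators $L_1^{k_1}\cdots L_8^{k_8}$, and for $L_9,\dots,L_{14}$. By the Poincaré–Birkhoff–Witt theorem it holds for every $w$ of length at most five.

For small $\varepsilon$, let $\gamma_\varepsilon$ maximize $S(\gamma(\varepsilon))$ among the trajectories starting at $\bar p$. It exists because the reachable set is compact. We have $XS>0$ and $YS>0$ near $\bar p$. So $\gamma_\varepsilon$ is time-optimal: a trajectory reaching its endpoint earlier could be prolonged to give a larger value of $S$.

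Run (1.1) and the model with the same control. Repeated integration and (6.1) give, uniformly in the control,

$$S(\gamma(\varepsilon))=\varepsilon-\int_0^\varepsilon P(t,v,z)\,dt+O(\varepsilon^6).\tag{6.2}$$

Likewise, if $L$ has degree $k\le5$, then $(LS)(\gamma(\varepsilon))$ agrees with its model value up to $O(\varepsilon^{6-k})$. Use the lifts with terminal covectors $dS$ and $ds$. Downward induction on $k$, starting at $k=6$, in the equation $\frac d{dt}\langle\lambda,L\rangle=\langle\lambda,[f+ug,L]\rangle$ shows that $\langle\lambda,L\rangle$ agrees with its model value up to $O(\varepsilon^{6-k})$ on all of $[0,\varepsilon]$. In particular,

$$a-b=2P_{vv}(t,v,z)+O(\varepsilon^3)\le-ct^2+O(\varepsilon^3).$$

So $a<b$ on $[\varepsilon^{5/4},\varepsilon]$ when $\varepsilon$ is small.

We check that $\gamma_\varepsilon$ is bang-bang on this interval. This is the generalized Legendre–Clebsch argument, for a measurable control. Since $\gamma_\varepsilon$ is a maximizer, $u\varphi=|\varphi|$, and Lemma 2.1 gives $\int b\xi^2u_Y\le M\int W^2$ for every $X$-variation. At almost every point of the interval where $|u|<1$, we have $u_Xb+u_Ya=0$, and hence $b>0$. Suppose that $t_*$ is such a point, interior to the interval, and is a Lebesgue point of $u$. Put

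$$\chi_\delta(t)=\Big(1-\frac1\delta\Big|\int_{t_*}^tu_X\Big|\Big)^+,\qquad\xi=\chi_\delta-\kappa_\delta\chi_{2\delta},$$

with $\kappa_\delta$ chosen so that $\int\xi u_Y=0$. As $\delta\to0$ we have $\kappa_\delta\to\frac12$, and $\xi$ is supported in an interval of length $O(\delta)$. Then $\int b\xi^2u_Y\ge c\delta$, while $\int W^2=O(\delta^3)$. This is a contradiction.

Thus the restriction of $\gamma_\varepsilon$ to $[\varepsilon^{5/4},\varepsilon]$ is time-optimal and bang-bang. Suppose that its number of switchings stays bounded along a sequence $\varepsilon\to0$. Since $g(\bar p)\neq0$, these are the switchings of its control $u_\varepsilon$. A subsequence of the rescaled controls $u_\varepsilon(\varepsilon t)$ then converges in $L^1(0,1)$ to a bang-bang control with finitely many switchings. By (6.2) and homogeneity, the rescaled controls minimize $\int_0^1P$ up to $O(\varepsilon)$. So their limit is a minimizer, which contradicts Lemma 6.1. The number of switchings therefore tends to infinity as $\varepsilon\to0$, and Theorem 1.4 is proved. $\square$
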